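# Greedy Scheduling with Logarithmically Many Sequential Stages in Multi-Channel Wireless Networks: Sharp Delay Thresholds for I.I.D. ON-OFF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink with $n$ users and $n$ i.i.d. ON-OFF channels. The D-MWS policy allocates all servers at once, and its delay rate-function can be zero. The D-SSG policy allocates them one at a time and is *near-optimal*: its rate-function at threshold $b$ is at least the optimal one at $b-1$. We ask how many sequential steps are really needed.

We divide the servers into $r$ equal groups that act in turn. A server decides once, knowing the outcome of the earlier groups and its own channel states. Arrivals are bounded, i.i.d. across users, and satisfy a standard concentration condition. If $r=o(\log n)$, every such policy has rate-function zero. We then give a policy, *Staged Server-Side-Greedy (S-SSG)*, that has complexity $O(n^2)$ and is throughput-optimal for Markovian arrivals. Its rate-function is positive when $r\sim\gamma\log n$ with $\gamma>0$, and near-optimal when $\log n\ll r\le\sqrt n$.

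For i.i.d. 0-1 arrivals, near-optimality with $r\sim\gamma\log n$ is possible if and only if $\gamma\ge\gamma_0$. The constant $\gamma_0$ is given explicitly by a logarithmic moment of a Bernoulli convolution. In that range, S-SSG has exactly the best rate-function among $r$-stage policies. It breaks ties by priority lists that are drawn once and then frozen. Fresh uniform tie-breaking needs a strictly larger constant.

## I. Introduction

The base station of an OFDM cell must assign hundreds of channels in about a millisecond. Much work has therefore sought schedulers that combine high throughput, small delay and few operations. The operation count is only one constraint, however. Operations that do not depend on one another can run in parallel, whereas a chain of dependent decisions cannot. This paper studies how long that chain must be.

We use the many-channel many-user model of [1]–[4]. Delay is measured by the *rate-function*, the exponential decay-rate in $n$ of the probability that some packet has waited more than $b$ time-slots. Bodas et al. [4] analyzed a server-side greedy rule based on queue lengths. Sharma and Lin [3] worked directly with delay, using maximum-weight matchings. Ji, Gupta, Lin and Shroff [2] obtained the optimal rate-function with a centralized matching of complexity $O(n^{2.5}\log n)$. Time-correlated channels were considered in [5].

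Our starting point is a contrast drawn by Ji, Gupta, Sharma, Lin and Shroff [1]. In both Delay-based MaxWeight Scheduling (D-MWS) and Delay-based Server-Side-Greedy (D-SSG), a server picks a connected queue with the largest head-of-line (HOL) delay. D-MWS updates the HOL delays once per time-slot, and its rate-function can be zero [2]. D-SSG updates them after each of the $n$ servers, and it is near-optimal [1]. This raises two questions. *How many updates per time-slot does good delay performance require? How should servers that act simultaneously break ties?*

Our contributions are as follows. They concern policies in which $r$ equal groups of servers act in turn, without communication inside a group, and they hold under the assumptions of Section II.

First, we bound the rate-function of every such policy (Theorem 1). The bound is zero when $r=o(\log n)$. So the failure of D-MWS cannot be repaired by better weights, better tie-breaking, or a bounded number of extra updates.

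Second, we show that S-SSG is throughput-optimal, and we bound its rate-function from below for $r\le\sqrt n$ (Theorems 2 and 3). The two bounds coincide in several cases (Theorem 4). This yields sharp thresholds on $r$ (Theorem 5). In particular, the guarantee of [1] survives when its $n$ sequential steps are cut to any number between $\omega(\log n)$ and $\sqrt n$. For i.i.d. 0-1 arrivals, $\gamma_0\log n$ steps suffice, and no smaller constant does.

Third, we show that uniformly random tie-breaking is strictly suboptimal (Proposition 1). For i.i.d. 0-1 arrivals, the ratio between the number of stages it needs and the optimal number is unbounded as the ON probability tends to one.

Round complexity has been studied for parallel switch matching [6] and parallel load balancing [7], [8], where rejected requests may be repeated. Single-round decentralized matching is treated in [9], and matching in jointly optimized batches in [10]. These works concern expected, typical or worst-case performance, not exponential decay-rates of delay.

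Two of our ideas have precedents in the Write-All problem. One is an adversary that keeps a fraction of the tasks alive in every round [11]. The other is to give each processor its own fixed random permutation [12]. To our knowledge, the thresholds and constants below are new.

Section II gives the model, and Section III the upper bound. Section IV presents S-SSG and the main results. Section V evaluates the constants, and Section VI concludes. The proofs are in the appendices.

## II. System Model

There are $n$ FIFO queues and $n$ servers. The indicator $C_{i,j}(t)$ equals 1 if queue $Q_i$ is connected to server $S_j$ in time-slot $t$. These indicators are i.i.d. Bernoulli with parameter $q\in(0,1)$, and they are independent of the arrivals. A server can serve one packet per time-slot, from a connected queue. We write
$$\kappa=1-q,\qquad I_X=\log(1/\kappa).$$

At the start of time-slot $t$, queue $Q_i$ receives $A_i(t)$ packets. Let $A(t)=\sum_iA_i(t)$ and $A(t_1,t_2)=\sum_{t=t_1}^{t_2}A(t)$. Let $W(t)$ be the largest delay of a packet present at the start of time-slot $t$. We take our assumptions from [1]. The first is used only for throughput.

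**Assumption 1.** The arrival processes are independent, irreducible, positive recurrent Markov chains on countable state spaces, and each obeys the strong law of large numbers.

**Assumption 2.** The arrival processes are stationary and i.i.d. across users, with a law that does not depend on $n$. They have mean $p\in(0,1)$ and are bounded by a constant $L$.

**Assumption 3.** For all $\epsilon,\delta>0$ there are $T$ and $I_B>0$ such that, for all $t>T$ and all $n$ above a threshold independent of $t$,
$$\mathbb P\Big(\sum_{s=1}^t\mathbb 1_{\{|A(s)-pn|>\epsilon n\}}>\delta t\Big)<e^{-ntI_B}.$$

Assumption 3 covers arrivals that are i.i.d. in time or driven by two-state Markov chains [1]. We write
$$\Lambda_t(\theta)=\log\mathbf E\,e^{\theta(A_1(1)+\dots+A_1(t))}$$
and denote its Legendre transform by $\Lambda_t^*$.

### A. Staged Policies

Let $n=rm$, and divide the servers into $r$ fixed groups of size $m$. A time-slot consists of $r$ *stages*, one for each group. The *history* at the start of a stage comprises the arrivals so far, the channel states and decisions of all earlier stages and time-slots, and any shared random bits.

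**Definition 1.** In an *$r$-stage policy*, each server $S_j$ chooses at most one queue, during its own stage. The choice may depend on the history, on $C_{1,j}(t),\dots,C_{n,j}(t)$, and on private coins. A queue chosen by $d$ connected servers sends its $d$ oldest packets, or all its packets if it has fewer.

No limit is placed on computation. D-MWS is a 1-stage policy, and D-SSG is an $n$-stage policy. All limits are taken along a sequence of values $n=rm\to\infty$ with
$$r/\log n\to\gamma\in[0,\infty].$$

### B. Performance Objectives

A policy is *throughput-optimal* if, for each fixed $n$, it stabilizes every arrival rate vector in the interior of the stability region. Its *rate-function* at an integer threshold $b\ge0$ is
$$I(b)=\lim_{n\to\infty}-\tfrac1n\log\mathbb P(W(0)>b),$$
with $W(0)$ in steady state. Upper bounds on $I(b)$ refer to the limit superior, and lower bounds to the limit inferior. We view the steady state as the limit of systems started empty in the remote past. The estimates for Theorems 1 and 3 are uniform in the starting time.

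Let $I^*(b)$ be the best rate-function over all policies, staged or not. Following [1], a policy is *near-optimal* if $I(b)\ge I^*(b-1)$ for all $b\ge1$. We use two known facts.

- **(F1)** Under Assumptions 2 and 3, D-SSG is near-optimal [1, Theorem 3].
- **(F2)** For i.i.d. 0-1 arrivals, $I^*(b)=(b+1)I_X$ [2, Theorems 1 and 2].

## III. An Upper Bound on the Rate-Function

Suppose that a server scans a list of queues and takes the first connected one. It takes the $a$-th entry with probability $w_a=q\kappa^{a-1}$. Now mark each entry independently with probability $\delta$, and let $\eta_1,\eta_2,\dots$ be the marks. Given the marks, the server takes a marked entry with probability
$$Y_\delta=\sum_{a\ge1}w_a\eta_a .$$
The law of $Y_\delta$ is a biased Bernoulli convolution. Define
$$\psi(\delta)=-\mathbf E\log(1-Y_\delta),\qquad \alpha(\theta)=\sup_{0<\delta<1}\frac{\theta-\psi(\delta)}{\log(1/\delta)}\quad(\theta\ge0).\tag{1}$$
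Let $\psi_l$ be defined like $\psi$, with the sum restricted to $a\le l$. Each $\psi_l$ is continuous on $[0,1]$, and $\psi_l\uparrow\psi$.

**Lemma 1.**

1. The function $\psi$ is finite and continuous on $[0,1)$, with $\psi(0)=0$. The map $u\mapsto\psi(e^{-u})$ is convex, and $\psi(\delta)>-\log(1-\delta)$ on $(0,1)$.
2. The function $\alpha$ is convex and continuous, with $\alpha(0)=0$ and $\alpha(\theta)>0$ for $\theta>0$. Moreover, $\alpha(\theta)=o(\theta)$ as $\theta\downarrow0$, and $\alpha(I_X)\le I_X$.

For $\gamma\in(0,\infty]$, with the convention $1/\infty=0$, set
$$\overline I_\gamma(b)=\inf_{t\ge1}\ \max_{0\le\theta\le I_X}\Big\{\theta(t+b)-\Lambda_t(\theta)-\frac{\alpha(\theta)}\gamma\Big\}.\tag{2}$$
Also set $\overline I_0(b)=0$.

**Theorem 1.** *Under Assumption 2, every $r$-stage policy satisfies $I(b)\le\overline I_\gamma(b)$ for all $b\ge0$. In particular, its rate-function is zero if $r=o(\log n)$.*

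The upper bounds in [1]–[3] combine a burst of arrivals with a period in which one queue is disconnected. For staged policies a third event can be inserted between these two: the servers repeatedly overlook a fraction of the waiting queues.

**Lemma 2.** *For $\delta,\zeta\in(0,1)$ there is a constant $k_0$ with the following property. Consider any stage of any staged policy, and a set $K$ of $k\ge k_0$ queues determined by the history. With conditional probability at least $\exp(-m\psi(\delta)/(1-\zeta))$, at least $(1-\zeta)\delta k$ queues of $K$ receive no service in that stage.*

Starting from $\Theta(n)$ queues, this thinning can continue for about $\log n/\log(1/\delta)$ stages. Its cost per server, $\psi(\delta)$, is small when $\delta$ is small. This explains the logarithmic threshold. Lemma 1 is proved in Appendix A, and Lemma 2 and Theorem 1 in Appendix B.

## IV. Staged Server-Side-Greedy (S-SSG)

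### A. Algorithm Description

D-SSG gives all servers the same tie-breaking order. Servers acting simultaneously would then crowd onto the first few queues of that order. S-SSG gives each server of a group a different order.

Before the system starts, draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[n]=\{1,\dots,n\}$. We call them the *table*. The table is never redrawn, and all groups use the same one.

**S-SSG policy.** In each stage:

1. Call a queue *active* if it is nonempty and has the largest HOL delay among the nonempty queues. If $k$ queues are active, label them $1,\dots,k$ in order of index. Label the other queues $k+1,\dots,n$ in order of index.
2. The servers of the group act in parallel. The $j$-th server considers its connected nonempty queues and keeps those with the largest HOL delay. Among these it chooses the one whose label appears first in $\pi_j$.
3. Remove the scheduled packets and update the HOL delays.

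Each server needs $O(n)$ operations, and each relabeling needs $O(n)$. The total is $O(n^2)$ per time-slot. Given $r$, the policy uses no knowledge of $b$, $q$ or the arrival law.

### B. Throughput Optimality

**Theorem 2.** *Under Assumption 1, S-SSG is throughput-optimal for every $r$ and every table.*

Appendix C verifies the sufficient condition of [2], as was done for D-SSG in [1].

### C. Asymptotic Delay Performance

Delay probabilities are computed with the table frozen. One table is drawn for each $n$. The statements about S-SSG below hold for almost every such sequence of tables, simultaneously for all thresholds and arrival laws. Define
$$\underline I_\gamma(b)=\inf_{t\ge1}\ \max_{0\le\theta\le I_X}\Big\{\theta(t+b)-\Lambda_t(\theta)-t\,\frac{\alpha(\theta)}\gamma\Big\},\qquad h(\theta)=\theta-\Lambda_1(\theta)-\frac{\alpha(\theta)}\gamma.\tag{3}$$

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold, $\gamma>0$ and $r\le\sqrt n$. Then S-SSG satisfies $I(b)\ge\underline I_\gamma(b)>0$ for all $b\ge0$. It also satisfies $I(0)\ge\max_{0\le\theta\le I_X}h(\theta)$.*

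The proof treats the arrivals of one time-slot as a single job in a FIFO queue. The following lemma bounds the service time of that job, with the same function $\alpha$ as in the upper bound.

**Lemma 3.** *Under the hypotheses of Theorem 3, fix a rational $\theta\in(0,I_X)$ and $\epsilon>0$. The following holds for all large $n$, uniformly in the history. Suppose that, at the start of a stage, no packet that arrived before time-slot $s$ remains, and $a$ packets of time-slot $s$ remain. Then the number $N$ of stages needed to schedule these $a$ packets satisfies*
$$\mathbf E\big[e^{\theta mN}\mid\text{history}\big]\le\exp\big(\theta a+n(\alpha(\theta)/\gamma+\epsilon)\big).$$

Lemma 3 and Theorem 3 are proved in Appendices D and E. The bounds (2) and (3) differ only by the factor $t$ in the last term, and they often agree.

**Theorem 4.** *Under the hypotheses of Theorem 3, S-SSG has $I(b)=\overline I_\gamma(b)$, and so is optimal among $r$-stage policies, in each of the following cases:*

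1. *$b=0$;*
2. *$\gamma=\infty$;*
3. *the arrivals are i.i.d. in time and $h(I_X)\ge0$.*

*In cases 1 and 3, the common value is $\max_{0\le\theta\le I_X}\{b\theta+h(\theta)\}$.*

We can now answer the first question of the introduction.

**Theorem 5.** *Let $r/\log n\to\gamma$ and $r\le\sqrt n$.*

1. *Under Assumptions 2 and 3, and for any given $b\ge0$, some $r$-stage policy has $I(b)>0$ if and only if $\gamma>0$.*
2. *For i.i.d. 0-1 arrivals with mean $p$, some $r$-stage policy is near-optimal if and only if*
$$\gamma\ \ge\ \gamma_0:=\frac{\alpha(I_X)}{-\log\big(1-q(1-p)\big)}.\tag{4}$$
3. *Some $r$-stage policy is near-optimal for every arrival process satisfying Assumptions 2 and 3 if and only if $\gamma=\infty$.*

*In each part, S-SSG is such a policy whenever one exists.*

Theorems 4 and 5 are proved in Appendix F.

### D. The Role of Tie-Breaking

One might expect fresh random tie-breaking to do as well as a frozen table. It does not. Define $\alpha_0$ as in (1), with $-\log(1-\delta)$ in place of $\psi(\delta)$.

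**Proposition 1.** *Suppose that Assumption 2 holds and $0<\gamma<\infty$. Modify S-SSG so that each server breaks ties uniformly, with fresh coins. In steady state,*
$$I(b)\le\max_{0\le\theta\le I_X}\{\theta(b+1)-\Lambda_1(\theta)-\alpha_0(\theta)/\gamma\}.$$
*Hence, for i.i.d. 0-1 arrivals, near-optimality requires $\gamma\ge\gamma_0\,\alpha_0(I_X)/\alpha(I_X)$. The ratio $\alpha_0(I_X)/\alpha(I_X)$ exceeds 1 and tends to infinity as $q\to1$.*

The proof is in Appendix G. With fresh coins, a rare event can use unlucky coins as well as unlucky channels. With a frozen table, any sizable set of waiting queues appears at the top of many lists, and only unlucky channels can keep those servers away from it.

## V. Numerical Illustration

We evaluate the asymptotic constants at $q=0.75$, the value used in [1]. We have not run simulations.

Here $\alpha_0(I_X)=1$, because $\max_\delta4\delta(1-\delta)=1$. Evaluating (1) numerically by means of (5) below gives $\alpha(I_X)\approx0.62$, attained near $\delta=0.23$. For i.i.d. 0-1 arrivals, the numbers of stages needed for near-optimality, in units of $\log n$, are approximately as follows.

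| Load $p$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| S-SSG (the optimum $\gamma_0$) | 0.68 | 1.3 | 3.8 |
| Fresh uniform tie-breaking (lower bound) | 1.1 | 2.1 | 6.2 |

## VI. Conclusion

For staged policies on i.i.d. ON-OFF channels, the change from the behavior of D-MWS to that of D-SSG occurs at order $\log n$ stages. For i.i.d. 0-1 arrivals we have found the exact constant at which near-optimality becomes possible.

Some questions remain open. For $b\ge1$ and $0<\gamma<\infty$, outside case 3 of Theorem 4, we have only the bounds (2) and (3). Our tables are random, and an explicit construction would be useful. Protocols in which a server may try again after a collision lie outside Definition 1.

In the appendices, we include the whole arrival process in the history. This is harmless, because the channels are independent of the arrivals.

## Appendix A: Proof of Lemma 1

Let $D_s$ be the number of distinct values among $s$ independent draws from the distribution $(w_a)$. Then $\mathbf EY_\delta^s=\mathbf E\delta^{D_s}$, so
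$$\psi(\delta)=\sum_{s\ge1}\frac1s\,\mathbf E\,\delta^{D_s}.$$
This is a power series with nonnegative coefficients and no constant term. Hence $\psi(e^{-u})$ is convex in $u$. We have $D_s\le s$, and the inequality is strict with positive probability when $s\ge2$. Therefore $\psi(\delta)>-\log(1-\delta)$.

Let $G$ be the number of leading ones in $(\eta_a)$. Then $1-Y_\delta=\kappa^G(1-\kappa Y')$, where $Y'$ has the law of $Y_\delta$. It follows that
$$\psi(\delta)=\frac{I_X\delta}{1-\delta}-\mathbf E\log(1-\kappa Y_\delta).\tag{5}$$
The last term, including its sign, lies in $[0,\log(1/q)]$. So $\psi$ is finite, and hence continuous, on $[0,1)$.

The ratio in (1) tends to $0$ as $\delta\to0$ and to $-\infty$ as $\delta\to1$. For $\theta>0$ it is positive at small $\delta$. Thus $\alpha(0)=0$, and for $\theta>0$ the supremum is finite, positive and attained. As a supremum of affine functions, $\alpha$ is convex.

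Since $\psi(\delta)\ge\delta$, only values $\delta<\theta$ give a positive ratio. Hence $\alpha(\theta)\le\theta/\log(1/\theta)$ for $\theta<1$. This gives $\alpha(\theta)=o(\theta)$ and continuity at $0$. Finally, (5) gives
$$I_X-\psi(\delta)\le I_X(1-\delta)\le I_X\log(1/\delta),$$
so $\alpha(I_X)\le I_X$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Condition on the history. The $m$ servers then act independently. For $i\in K$, let $x_j(i)$ be the probability that the $j$-th server chooses $Q_i$ and is connected to it. Write $x_j(S)=\sum_{i\in S}x_j(i)$.

A server is disconnected from all of $S$ with probability $\kappa^{|S|}$. So $x_j$ lies in the polymatroid
$$\mathcal P=\{x\ge0:\ x(S)\le1-\kappa^{|S|}\text{ for all }S\subseteq K\}.$$
By Edmonds' description of polymatroid vertices [13], each vertex of $\mathcal P$ assigns $w_1,\dots,w_l$ to some $l\ge0$ distinct queues, and zero to the others.

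Let $S$ contain each queue of $K$ independently with probability $\delta$. The function $x\mapsto-\mathbf E\log(1-x(S))$ is convex on $\mathcal P$. At a vertex it equals $\psi_l(\delta)\le\psi(\delta)$. Therefore the nonnegative variable
$$V(S)=-\sum_j\log(1-x_j(S))$$
has mean at most $m\psi(\delta)$.

For $k\ge k_0(\delta,\zeta)$, the event $|S|\ge(1-\zeta)\delta k$ has probability at least $1-\zeta$. So some set $S$ of at least this size has $V(S)\le m\psi(\delta)/(1-\zeta)$. That set receives no service with probability at least $e^{-V(S)}$. ∎

**Proof of Theorem 1.**

*Case $\gamma=0$.* With probability tending to one, at least $pn/(2L)$ queues receive a packet in time-slot $-b-1$. Fix $\delta$. Apply Lemma 2 with $\zeta=1/2$ in each of the next $r(b+1)=o(\log n)$ stages, each time to the queues still unserved. Their number stays at least $n^{1-o(1)}$, so the lemma keeps applying, and at the end $W(0)>b$. Hence $I(b)\le2(b+1)\psi(\delta)$. Now let $\delta\to0$.

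*Case $\gamma>0$.* Fix $t\ge1$. For $\gamma<\infty$ and $\tau>0$, set
$$\delta_\tau=e^{-1/(\gamma\tau)},\qquad \Psi(\tau)=\tau\psi(\delta_\tau),$$
and set $\Psi(0)=0$. For $\gamma=\infty$, allow only $\tau=0$.

By Lemma 1, $\Psi$ is the perspective of a convex function and $\Psi(0+)=0$, so $\Psi$ is convex. Substituting $\tau=1/(\gamma\log(1/\delta))$ gives
$$\sup_\tau\{\theta\tau-\Psi(\tau)\}=\alpha(\theta)/\gamma\qquad(\theta\ge0).$$
Define
$$F(z)=\inf\{\Lambda_t^*(x)+\Psi(\tau)+\nu I_X:\ \tau,\nu\ge0,\ x+\tau+\nu\ge z\}.$$
This function is finite and convex on $\mathbb R$, hence continuous. Its conjugate equals $\Lambda_t(\theta)+\alpha(\theta)/\gamma$ on $[0,I_X]$ and is infinite elsewhere. By duality, $F(t+b)$ is the maximum in (2).

By continuity of $F$, it suffices to prove
$$I(b)\le\Lambda_t^*(x)+\Psi(\tau)+\nu I_X\tag{6}$$
whenever $x+\tau+\nu>t+b$. We may assume $x\ge pt$, because $\Lambda_t^*(pt)=0$. Choose $\epsilon\in(0,x/2)$ with $x+\tau+\nu-3\epsilon>t+b$. Mark the packets that arrive in time-slots $-t-b,\dots,-b-1$, and count stages from the start of time-slot $-t-b$.

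*Step 1 (burst).* By Cramér's theorem [14], more than $(x-\epsilon)n$ packets are marked with probability at least $e^{-n(\Lambda_t^*(x)+o(1))}$. After $\lfloor(x-2\epsilon)r\rfloor$ stages, more than $\epsilon n$ of them are unscheduled, counting any that have not yet arrived. They belong to at least $\epsilon n/(Lt)$ queues.

*Step 2 (thinning).* If $\tau>\epsilon$, apply Lemma 2 with $\delta=\delta_\tau$ in each of the next $\lfloor(\tau-\epsilon)r\rfloor$ stages, starting from these queues. The number of them left unserved stays at least $n^{1-\xi-o(1)}$, where
$$\xi=(\tau-\epsilon)\Big(\frac1\tau+\gamma\log\frac1{1-\zeta}\Big).$$
For small $\zeta$ we have $\xi<1$, so the lemma applies throughout. This step has conditional probability at least $e^{-n\Psi(\tau)/(1-\zeta)}$.

*Step 3 (disconnection).* Take one remaining queue. It is disconnected from all servers of the next $\lceil\nu r\rceil$ stages with conditional probability $e^{-n(\nu I_X+o(1))}$.

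The three steps span at least $r(x+\tau+\nu-3\epsilon)-2$ stages, which is at least $r(t+b)$ for large $n$. So a marked packet is present at time 0, and $W(0)>b$. Multiplying the probabilities and letting $\zeta\to0$ gives (6). ∎

## Appendix C: Proof of Theorem 2

By [2, Theorem 6], the following condition implies throughput optimality under Assumption 1. There is a constant $M$ such that, for every time-slot and every server, the HOL delay of the chosen queue is at least the delay of the $M$-th packet of $Q_i$. Here $Q_i$ is any queue that has the largest HOL delay among those connected to the server and holds at least $M$ packets. All these quantities are measured at the start of the time-slot.

Take $M=n$. Fewer than $n$ packets are scheduled before the server's stage. So $Q_i$ is still nonempty, and its current HOL delay is at least the delay of its original $n$-th packet. The chosen queue has a current HOL delay at least this large, and its HOL delay at the start of the time-slot was no smaller. ∎

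## Appendix D: Proof of Lemma 3

While packets of time-slot $s$ remain, the active queues are exactly those that hold such a packet. Each holds at most $L$ of them, and the number of active queues cannot increase. Let $k$ be that number at the start of a stage. Let $k'$ be the number that still hold such a packet at its end.

**Lemma 4.** *Suppose that $m\ge\sqrt n$. Fix $\theta\in(0,I_X)$, $\beta>\alpha(\theta)$ and $\epsilon_1\in(0,1/2)$. There are constants $M\ge1$, $c,c'\in(0,1/2)$ and $k_0$ such that, for almost every sequence of tables and all large $n$, the following hold in every state.*

- *(a) If $k>Mm$, then at least $(1-\epsilon_1)m$ distinct active queues are served with probability at least $1-\kappa^m$.*
- *(b) If $k>cm$, then at least $c'm$ distinct active queues are served with probability at least $1-\kappa^m$.*
- *(c) If $k_0\le k\le cm$, then $\mathbf E\big[(\max\{k',1\}/k)^{\beta m}\big]\le e^{-\theta m}$.*

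*Proof.* We begin with (c). Choose $\delta_0\in(0,1)$ with $e^\theta\delta_0^\beta\le1/2$.

Since $\beta>\alpha(\theta)$ and $\psi(1)=\infty$, we have $\psi(\delta)+\beta\log(1/\delta)>\theta$ on $[\delta_0,1]$. The continuous functions $\psi_l$ increase to $\psi$. By compactness, there are $l$ and $\zeta>0$ with
$$\psi_l(\delta)+\beta\log(1/\delta)\ge\theta+5\zeta\qquad(\delta_0\le\delta\le1).\tag{7}$$
Put $B=lI_X$ and take an integer $k_0\ge\max\{l,\ 1/\delta_0,\ Bl^2/\zeta\}$. With $H$ denoting binary entropy in nats, choose $c>0$ so small that
$$Lc<\tfrac12,\qquad H(Lc)+LcB\le\zeta,\qquad c\log2\le\min\{\zeta,\ \zeta^2/B^2\}.$$

Let $\pi_{j,k}(a)$ be the $a$-th element of $[k]$ in the order $\pi_j$. For $S\subseteq[k]$, define
$$y_j(S)=-\log\Big(1-\sum_{a\le l}w_a\mathbb 1_{\{\pi_{j,k}(a)\in S\}}\Big)\in[0,B].$$
The $j$-th server chooses label $\pi_{j,k}(a)$ with probability $w_a$. So it avoids $S$ with probability at most $e^{-y_j(S)}$.

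Over the random table, the $y_j(S)$ are i.i.d. in $j$. Drawing $l$ labels with replacement and without replacement differ by at most $l^2/k$ in total variation. Hence the mean of $y_j(S)$ is at least $\psi_l(|S|/k)-\zeta$. Hoeffding's inequality and a union bound now give
$$\sum_jy_j(S)\ge m\big(\psi_l(|S|/k)-2\zeta\big)\quad\text{for all }k\in[k_0,cm]\text{ and all }S\subseteq[k],\tag{8}$$
except on a set of tables of probability at most $n2^{cm}e^{-2m\zeta^2/B^2}\le ne^{-m\zeta^2/B^2}$.

Fix a table satisfying (8). Suppose that $S$ is exactly the set of labels whose queues still hold a packet of time-slot $s$ after the stage. Each of these queues was chosen fewer than $L$ times. So all but at most $Lcm$ servers avoided $S$. Summing over the set of exceptional servers, this has probability at most
$$e^{mH(Lc)}\,e^{LcmB}\,e^{-\sum_jy_j(S)}\le e^{-m(\psi_l(|S|/k)-3\zeta)}.$$

If $k'\le\delta_0k$, then also $\max\{k',1\}\le\delta_0k$, because $k\ge1/\delta_0$. For the larger sets $S$ we use (7). Therefore, for large $n$,
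$$e^{\theta m}\,\mathbf E\big[(\max\{k',1\}/k)^{\beta m}\big]\le2^{-m}+2^ke^{-2\zeta m}\le2^{-m}+e^{-\zeta m}\le1.$$
This proves (c) for such tables.

For (a) and (b), first average over the table as well as the channels. The servers then choose independently. Each takes a given active label with probability at most $1/k$, and takes no active label with probability $\kappa^k$. Reveal their choices in order. Call a server *wasted* if it does not choose a new active label.

In (a), each server is wasted with conditional probability at most $\kappa^k+m/k\le2/M$ for large $n$. Failure requires more than $\epsilon_1m$ wasted servers. Its probability is thus at most $2^m(2/M)^{\epsilon_1m}$, which is at most $\kappa^{2m}$ when $M$ is large enough.

In (b), failure requires more than $m/2$ servers to be wasted while fewer than $c'm$ active labels have been chosen. Each such event has conditional probability at most $\kappa^k+c'/c\le2c'/c$ for large $n$. So failure has probability at most $2^m(2c'/c)^{m/2}$, which is at most $\kappa^{2m}$ when $c'$ is small enough.

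For a frozen table, these two failure probabilities depend on the state only through $k$. By Markov's inequality, the tables that violate (a) or (b) for some $k$ have probability at most $2n\kappa^m$.

Since $m\ge\sqrt n$, both exceptional probabilities are summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

We intersect these almost sure events over all $L$ and all rational $\theta,\beta,\epsilon_1$. To prove Lemma 3, split the $N$ stages into three consecutive periods, any of which may be empty. Their lengths are $N_1,N_2,N_3$. Each estimate below is conditional on the history at the start of the period.

*Period 1: $k>cm$.* A stage *succeeds* if the event in (a) occurs when $k>Mm$, or the event in (b) occurs when $k\le Mm$. Every active queue that is served loses a packet of time-slot $s$. At most $LMm$ such packets remain once $k\le Mm$. So the period ends no later than success number
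$$J=\Big\lceil\frac a{(1-\epsilon_1)m}\Big\rceil+\Big\lceil\frac{LM}{c'}\Big\rceil.$$
Each stage fails with conditional probability at most $\kappa^m$. Thus $N_1$ is stochastically dominated by a sum of $J$ independent geometric variables. For large $n$,
$$\mathbf Ee^{\theta mN_1}\le\Big(\frac{e^{\theta m}}{1-e^{(\theta-I_X)m}}\Big)^J\le(2e^{\theta m})^J.$$

*Period 2: $k_0\le k\le cm$.* Let $k^{(i)}$ be the number of queues holding a packet of time-slot $s$ after $i$ stages of this period. By (c), the process $e^{\theta mi}\max\{k^{(i)},1\}^{\beta m}$, stopped at $N_2$, is a nonnegative supermartingale. Hence
$$\mathbf Ee^{\theta mN_2}\le n^{\beta m}.$$

*Period 3: $1\le k<k_0$.* A stage serves no active queue with probability $\kappa^{km}\le\kappa^m$. At most $Lk_0$ packets of time-slot $s$ remain. As in Period 1,
$$\mathbf Ee^{\theta mN_3}\le(2e^{\theta m})^{Lk_0}.$$

Multiplying the three bounds and using $a\le Ln$, we obtain
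$$\log\mathbf Ee^{\theta mN}\le\theta a+2\epsilon_1LI_Xn+\beta m\log n+O(m+r).$$
Here $m+r=o(n)$ and $m\log n=n(1/\gamma+o(1))$. Taking $\epsilon_1$ small and $\beta$ close to $\alpha(\theta)$ proves Lemma 3. ∎

## Appendix E: Proof of Theorem 3

We first show that there are $\hat p<1$, $\theta_0>0$ and $T$ with
$$\Lambda_t(\theta)\le\hat p\,\theta t\qquad(0\le\theta\le\theta_0,\ t>T).\tag{9}$$
In Assumption 3, choose $\epsilon$ and $\delta$ with $\hat p=p+\epsilon+L\delta<1$. Outside the event in that assumption, $A(1,t)\le\hat pnt$. For $0\le\theta\le\theta_0=I_B/L$, it follows that
$$e^{n\Lambda_t(\theta)}\le e^{\theta\hat pnt}+e^{nt(\theta L-I_B)}\le2e^{\theta\hat pnt}.$$
Letting $n\to\infty$ gives (9).

The rest is a standard busy-period argument. Measure time in stages, so that time-slot $s$ starts at time $rs$. Let $E_s$ be the first time, at or after $rs$, by which all packets of time-slots up to $s$ have been scheduled. Put
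$$B_s=\max\{E_{s-1},rs\},\qquad N(s)=E_s-B_s.$$
Lemma 3 applies to $N(s)$ at time $B_s$, with $a\le A(s)$.

The event $W(0)>b$ means that $E_{-b-1}>0$. Let $-t-b$ be the last time-slot $s\le-b-1$ with $B_s=rs$. Then
$$E_{-b-1}=-r(t+b)+\sum_{s=-t-b}^{-b-1}N(s).$$
Hence $\mathbb P(W(0)>b)\le\sum_{t\ge1}P_t$, where $P_t$ is the probability that this last time-slot is $-t-b$ and that $\sum_{s=-t-b}^{-b-1}N(s)>r(t+b)$.

Apply Lemma 3 successively, average over the arrivals, and use Markov's inequality. For rational $\theta\in(0,I_X)$, any $\epsilon>0$, and all large $n$, uniformly in $t$,
$$P_t\le\exp\Big(-n\big[\theta(t+b)-\Lambda_t(\theta)-t\alpha(\theta)/\gamma-t\epsilon\big]\Big).\tag{10}$$

Since $\alpha(\theta)=o(\theta)$, there is a rational $\theta_1\in(0,\min\{\theta_0,I_X\})$ with
$$2\rho:=\theta_1(1-\hat p)-\alpha(\theta_1)/\gamma>0.$$
Taking $\theta=\theta_1$ and $\epsilon=\rho$ in (10), and using (9), gives $P_t\le e^{-n\rho t}$ for $t>T$. So for any $t^*>T$ and large $n$,
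$$\sum_{t>t^*}P_t\le2e^{-n\rho t^*}.$$
For each of the finitely many $t\le t^*$, optimize (10) over rational $\theta$ and let $\epsilon\to0$. By continuity in $\theta$, this yields $I(b)\ge\min\{\underline I_\gamma(b),\rho t^*\}$. Now let $t^*\to\infty$.

Next we prove positivity. The expression in braces in (3) vanishes at $\theta=0$, and its right derivative there is $t+b-pt>0$. So its maximum is positive for each $t$. For $t>T$, the maximum is at least $2\rho t$. Hence $\underline I_\gamma(b)>0$.

Finally, let $b=0$. On the event defining $P_t$, we have $N(-t)>r$. This is immediate for $t=1$. For $t>1$, it holds because $B_{-t}=-rt$ while $B_{-t+1}>r(-t+1)$. Lemma 3 therefore also gives $P_t\le e^{-n(h(\theta)-\epsilon)}$. Using this bound for $t\le t^*$ proves $I(0)\ge\max_\theta h(\theta)$. ∎

## Appendix F: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Taking $t=1$ in (2) gives
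$$\overline I_\gamma(b)\le\max_{0\le\theta\le I_X}\{b\theta+h(\theta)\}.\tag{11}$$
Case 1 follows from (11), Theorem 1, and the last claim of Theorem 3. In case 2, the expressions (2) and (3) are identical.

In case 3 we have $\Lambda_t=t\Lambda_1$, so
$$\underline I_\gamma(b)=\inf_{t\ge1}\max_{0\le\theta\le I_X}\{b\theta+th(\theta)\}.$$
The function $h$ is concave, with $h(0)=0$ and $h(I_X)\ge0$. So $h\ge0$ on $[0,I_X]$. The infimum is therefore attained at $t=1$, where it matches (11). ∎

**Proof of Theorem 5.** Part 1 follows from Theorems 1 and 3.

For part 2, we have
$$I_X-\Lambda_1(I_X)=-\log(1-q(1-p)).$$
Thus, for $\gamma>0$, condition (4) is equivalent to $h(I_X)\ge0$. If it holds, Theorem 4 and (F2) show that S-SSG has
$$I(b)\ge bI_X+h(I_X)\ge bI_X=I^*(b-1).$$
If $0<\gamma<\gamma_0$, then Theorem 1 and (11) give, for every $r$-stage policy,
$$I(b)-bI_X\le\max_{0\le\theta\le I_X}\{h(\theta)-b(I_X-\theta)\}.$$
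By continuity of $h$, the right side tends to $h(I_X)<0$ as $b\to\infty$. So near-optimality fails at all large $b$. The case $\gamma=0$ is covered by Theorem 1.

For part 3, D-SSG is an $n$-stage policy. Hence (F1) and Theorem 1 give $\overline I_\infty(b)\ge I^*(b-1)$. By Theorem 4, S-SSG attains $\overline I_\infty(b)$ when $\gamma=\infty$. Conversely, $\gamma_0\to\infty$ as $p\to1$. So part 2 rules out every finite $\gamma$. ∎

## Appendix G: Proof of Proposition 1

Repeat the proof of Theorem 1 with $t=1$, and with $-\log(1-\delta)$ in place of $\psi(\delta)$. This function is also convex in $u=\log(1/\delta)$. We only need a replacement for Lemma 2.

Suppose that $K$ consists of $k$ nonempty queues with the same HOL delay. By symmetry, each server chooses each of them with probability at most $1/k$. So any $\lfloor\delta k\rfloor$ of them receive no service with probability at least $(1-\delta)^m$. Unserved queues keep equal HOL delays, so this estimate can be iterated.

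To find the initial set $K$, intersect the arrival event $\mathcal A$ of Step 1 with $\{W(-b-1)\le b\}$. The HOL packets of the queues produced by Step 1 then have at most $b+1$ different arrival times. So at least $\epsilon n/(L(b+1))$ of these queues share one.

Let $\varpi\le1$ be the resulting lower bound on the conditional probability of Steps 2 and 3. By stationarity,
$$\mathbb P(W(0)>b)\ge\varpi\big(\mathbb P(\mathcal A)-\mathbb P(W(0)>b)\big).$$
Hence $\mathbb P(W(0)>b)\ge\varpi\,\mathbb P(\mathcal A)/2$, which gives the stated bound. The necessary condition on $\gamma$ follows as in Appendix F.

The supremum defining $\alpha(I_X)$ is attained, and $\psi(\delta)>-\log(1-\delta)$. Therefore $\alpha_0(I_X)>\alpha(I_X)$. When $e\kappa<1$, the choice $\delta=1-e\kappa$ gives
$$\alpha_0(I_X)\ge\frac1{e\kappa}-1,$$
whereas $\alpha(I_X)\le\log(1/\kappa)$ by Lemma 1. So the ratio tends to infinity as $\kappa\to0$. ∎

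## References

[1] B. Ji, G. R. Gupta, M. Sharma, X. Lin, and N. B. Shroff, "Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy," *IEEE/ACM Trans. Netw.*, 2015. arXiv:1212.1638.

[2] B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," *IEEE/ACM Trans. Netw.*, 2014. arXiv:1301.3598.

[3] M. Sharma and X. Lin, "OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes," in *Proc. ITA*, 2011.

[4] S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, "Low-complexity scheduling algorithms for multi-channel downlink wireless networks," in *Proc. IEEE INFOCOM*, 2010.

[5] Z. Qian, B. Ji, K. Srinivasan, and N. B. Shroff, "Achieving delay rate-function optimality in OFDM downlink with time-correlated channels," in *Proc. IEEE INFOCOM*, 2016. arXiv:1601.06241.

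[6] T. E. Anderson, S. S. Owicki, J. B. Saxe, and C. P. Thacker, "High-speed switch scheduling for local-area networks," *ACM Trans. Comput. Syst.*, 1993.

[7] M. Adler, S. Chakrabarti, M. Mitzenmacher, and L. Rasmussen, "Parallel randomized load balancing," *Random Struct. Algorithms*, 1998.

[8] C. Lenzen and R. Wattenhofer, "Tight bounds for parallel randomized load balancing," *Distrib. Comput.*, vol. 29, pp. 127–142, 2016.

[9] M. Mohanty, G. Bolar, P. Patil, A. Ganesh, J.-F. Chamberland, and P. Parag, "Bipartite matching under communication constraints," arXiv:2604.10744, 2026.

[10] Y. Feng and R. Niazadeh, "Batching and optimal multi-stage bipartite allocations," arXiv:2211.16581, 2022.

[11] P. C. Kanellakis and A. A. Shvartsman, "Efficient parallel algorithms can be made robust," *Distrib. Comput.*, 1992.

[12] R. J. Anderson and H. Woll, "Algorithms for the certified Write-All problem," *SIAM J. Comput.*, 1997.

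[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
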